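# Sketched ridgeless linear regression: An elementary proof of the limiting risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Zeng, Yang and Sun (2023) determined the almost sure limits of the prediction risks of the sketched ridgeless least squares estimator when the sketching size, sample size and dimension grow proportionally. Their proof rests on the spectral theory of separable covariance matrices and on the Bai–Silverstein theorem excluding outlying eigenvalues. We give a short proof that needs neither. Both regimes reduce to one least squares problem, which we solve with a rank-one identity and a rounding argument. Beyond basic probability and calculus, we use only Whittle's and McDiarmid's inequalities. The proof covers the full range of covariances, sketches and feature distributions in the original theorems, and it extends to features with only two finite moments.

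## 1 Introduction

Sketching makes a regression problem cheaper by replacing its observations with fewer linear combinations of them. To measure the statistical cost, consider the model

$$Y=X\beta+\varepsilon,\qquad X\in\mathbb R^{n\times p}.$$

Given a sketching matrix $S\in\mathbb R^{m\times n}$, the sketched ridgeless estimator is

$$\hat\beta^S=(X^\top S^\top SX)^+X^\top S^\top SY=(SX)^+SY,$$

where $+$ denotes the pseudoinverse.

Chen et al. (2023) computed its limiting risks for $m\asymp n\asymp p$ and deduced that downsampling can improve prediction. Their formulas involve only one scalar equation, but the derivation is heavy. The obstacle is that $SX$ has, in general, neither independent rows nor independent columns.

They take the limits of its resolvent traces from Zhang (2007). They keep its singular values away from zero by combining Bai and Silverstein (1998) with a description of the limiting support. They then remove the regularization using the theorems of Arzelà–Ascoli, Moore–Osgood and Vitali. This suggests a question:

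> *Can the limiting risks be obtained directly, without any limit theorem from random matrix theory?*

We show that they can. The contributions are as follows.

1. First, we reduce the overparameterized bias and the variances in both regimes to the value and slope at zero of a single function.
2. Second, we find the limit of this function from one rank-one identity. The calculation is real, and it treats non-Gaussian entries and non-diagonal covariances directly.
3. Third, we prove the required singular value bound by rounding to integer vectors. This needs no information on the limiting spectrum or on the largest singular value.
4. Fourth, we show that the $4+\eta$ moments assumed of the features can be reduced to two.

### 1.1 Related work

**Risks of ridgeless and sketched estimators.** The statements in Sections 3 and 4 are due to Chen et al. (2023), and we keep their numbering. So is the observation that only the row space of $S$ matters in the overparameterized regime. Earlier results include those of Dobriban and Wager (2018) and Hastie et al. (2022) without sketching, and of Dobriban and Liu (2019) for underparameterized sketching. Obtaining the variance by differentiating in the ridge parameter is standard in this literature. LeJeune et al. (2022) analyze pseudoinverses sketched by an i.i.d. matrix, starting from a known deterministic equivalent under $8+\delta$ moments. Patil and LeJeune (2023) work under an asymptotic freeness assumption.

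**Resolvent methods.** Leaving out one vector is the classical route to the Marchenko–Pastur law; see Silverstein and Bai (1995) and the short proof of Yaskov (2016). Concentration through rank bounds is also standard (El Karoui, 2009). For models with dependent rows and columns, Deitmar (2026) proves a generalization of Zhang's law under six moments, by a Gaussian computation followed by a universality argument. Our identity (C.3) is a ridge version of Wedin's (1973) formula for a difference of pseudoinverses. It can also be read as one block of the resolvent identity for a linearization, as used by Knowles and Yin (2017).

**Smallest singular values.** Lemma 5.3 combines two known ideas. Isolating a block of columns by projecting away the others comes from Rudelson and Vershynin (2009). Using random rounding to replace the operator norm by the Frobenius norm comes from Livshyts (2021), building on her work with Klartag. The Fourier bound in the first step is of Esseen's type. Our argument is short because we need neither sharp constants nor nearly square matrices.

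**Paper overview.** Section 2 fixes the setting. Sections 3 and 4 state the risk formulas, and Section 5 presents the reduction behind them. Section 6 weakens the moment condition, and Section 7 concludes. Complete proofs are in the appendix.

## 2 Preliminaries

All limits are taken as $n\to\infty$, with $p/n\to\phi\in(0,\infty)$ and $m/n\to\psi\in(0,1)$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. ESD stands for empirical spectral distribution.

### 2.1 Sketching matrix

Two families lead to closed forms. A sketch is *orthogonal* if $SS^\top=I_m$. It is *i.i.d.* if the entries of $\sqrt n\,S$ are independent copies of a variable with mean zero, variance one and finite fourth moment.

### 2.2 Out-of-sample prediction risk

Let $\Sigma$ be the feature covariance. The first risk is

$$R_{(\beta,S,X)}=\mathbb E\big[\|\Sigma^{1/2}(\hat\beta^S-\beta)\|^2\mid\beta,S,X\big].$$

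It is the sum of a bias and a variance,

$$B_{(\beta,S,X)}=\big\|\Sigma^{1/2}\big(\mathbb E[\hat\beta^S\mid\beta,S,X]-\beta\big)\big\|^2,\qquad V_{(\beta,S,X)}=\operatorname{tr}\big[\Sigma\operatorname{Cov}(\hat\beta^S\mid\beta,S,X)\big].$$

Averaging these quantities over $\beta$ defines the second risk, $R_{(S,X)}=B_{(S,X)}+V_{(S,X)}$.

### 2.3 Assumptions

**Assumption 2.1 (Moments).** $X=Z\Sigma^{1/2}$, where $Z$ has independent entries with mean zero, variance one and uniformly bounded fourth moments. The noise has mean zero and covariance $\sigma^2I_n$.

**Assumption 2.2 (Covariance).** $\Sigma$ is deterministic, its eigenvalues lie in a fixed compact subinterval of $(0,\infty)$, and its ESD converges weakly to $H$.

**Assumption 2.3 (Coefficients).** The entries of $\sqrt p\,\beta$ are i.i.d. with mean zero, variance $\alpha^2$ and uniformly bounded moments of order $4+\eta$, for some $\eta>0$.

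**Assumption 2.4 (Sketch).** Almost surely, the eigenvalues of $SS^\top$ eventually lie in a fixed compact subinterval of $(0,\infty)$, and its ESD converges weakly to $B$.

The features, noise, coefficients and sketches are mutually independent. This is the setting of Chen et al. (2023), where the independence of the sketches is implicit. Assumption 2.1 is slightly weaker than their requirement of i.i.d. entries with $4+\eta$ moments.

## 3 A warm-up case: Isotropic features

We start with exact formulas, valid for every $\Sigma$. Let $\Pi=I_p-(SX)^+SX$.

**Lemma 3.1.** *Under Assumptions 2.1–2.3,*

$$B_{(S,X)}=\frac{\alpha^2}{p}\|\Pi\Sigma^{1/2}\|_F^2,\qquad V_{(S,X)}=V_{(\beta,S,X)}=\sigma^2\|\Sigma^{1/2}(SX)^+S\|_F^2,$$

*and $B_{(\beta,S,X)}-B_{(S,X)}\to0$ almost surely.*

For isotropic features the limits are explicit.

**Theorem 3.2.** *Let Assumptions 2.1–2.4 hold with $\Sigma=I_p$. Both risks converge almost surely to*

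$$\begin{cases}\alpha^2\Big(1-\dfrac\psi\phi\Big)+\dfrac{\sigma^2\psi}{\phi-\psi},&\phi>\psi,\\[2mm] \dfrac{\sigma^2\phi}{\psi-\phi},&\phi<\psi,\ S\text{ orthogonal},\\[2mm] \dfrac{\sigma^2\phi}{\psi-\phi}+\dfrac{\sigma^2\phi}{1-\phi},&\phi<\psi,\ S\text{ i.i.d.}\end{cases}$$

## 4 Correlated features

One equation governs both regimes.

**Lemma 4.1.** *Let $\mu$ be a finite measure with compact support in $(0,\infty)$, and let $0<\gamma<\mu(\mathbb R)$. Exactly one $c<0$ satisfies*

$$\int\frac{x}{\gamma x-c}\,d\mu(x)=1.\tag{4.1}$$

With this root, define

$$\kappa=\int\frac{\gamma x^2}{(\gamma x-c)^2}\,d\mu(x).\tag{4.2}$$

### 4.1 Overparameterized regime

**Theorem 4.2.** *Let Assumptions 2.1–2.4 hold and let $\phi>\psi$. Define $(c_0,\kappa_0)$ by (4.1)–(4.2) with $\mu=H$ and $\gamma=\psi/\phi$. Almost surely,*

$$B_{(S,X)},\ B_{(\beta,S,X)}\to-\alpha^2c_0,\qquad V_{(S,X)}=V_{(\beta,S,X)}\to\frac{\sigma^2\kappa_0}{1-\kappa_0}.$$

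*Both risks therefore tend to $-\alpha^2c_0+\sigma^2\kappa_0/(1-\kappa_0)$.*

### 4.2 Underparameterized regime

**Theorem 4.3.** *Let Assumptions 2.1–2.4 hold and let $\phi<\psi$. Define $(\tilde c_0,\tilde\kappa_0)$ by (4.1)–(4.2) with $\mu=\psi B$ and $\gamma=\phi$. Almost surely, both biases vanish for large $n$, and both variances and both risks tend to*

$$\frac{\sigma^2\tilde\kappa_0}{1-\tilde\kappa_0}.$$

## 5 A common reduction

Take $A\in\mathbb R^{r\times N}$, $\Xi\in\mathbb R^{N\times q}$ and $U\in\mathbb R^{q\times k}$, and put

$$W=N^{-1/2}A\,\Xi\,U,\qquad T=AA^\top.$$

Throughout this section we assume the following.

- **(a)** The entries of $\Xi$ are independent, with mean zero, variance one and uniformly bounded fourth moments.
- **(b)** $A$ and $U$ are deterministic and $U^\top U=I_k$. The eigenvalues of $T$ lie in a fixed compact subinterval of $(0,\infty)$, and $\mu_n=N^{-1}\sum_{i\le r}\delta_{\lambda_i(T)}$ converges weakly to $\mu$.
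- **(c)** $N\asymp q\asymp n$ and $k/N\to\gamma$, where $0<\gamma<\mu(\mathbb R)=\lim r/N$.

Conditionally on the sketches, the two regimes are the following instances.

| Regime | $A$ | $\Xi$ | $U$ | $(r,N,q,k)$ | $\mu$ | $\gamma$ |
|---|---|---|---|---|---|---|
| $\phi>\psi$ | $\Sigma^{1/2}$ | $Z^\top$ | orthonormal basis of the row space of $S$ | $(p,p,n,m)$ | $H$ | $\psi/\phi$ |
| $\phi<\psi$ | $S$ | $Z$ | $I_p$ | $(m,n,p,p)$ | $\psi B$ | $\phi$ |

Now regress the columns of $A$ on $W$. The residuals give the overparameterized bias, and the coefficients give the variance in either regime.

**Theorem 5.1.** *Almost surely, $W$ has rank $k$ for large $n$, and*

$$b_n:=\frac1N\|(I-WW^+)A\|_F^2\to-c,\qquad v_n:=\frac1N\|W^+A\|_F^2\to\frac{\kappa}{1-\kappa}.$$

For $\lambda>0$, let

$$G=(W^\top W+\lambda I)^{-1},\qquad K=\lambda(WW^\top+\lambda I)^{-1},$$

$$g_n(\lambda)=\frac1N\operatorname{tr}G,\qquad f_n(\lambda)=\frac1N\operatorname{tr}(TK).$$

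Then $b_n$ and $v_n$ are the value and slope of $f_n$ at $0^+$. To describe the limit of $f_n$, put

$$\Phi(g)=\int\frac{gx}{1+gx}\,d\mu(x),\qquad g\ge0.$$

This function increases strictly from $0$ to $\mu(\mathbb R)>\gamma$. Hence, for every $\lambda\ge0$, there is a unique $g(\lambda)>0$ with

$$\lambda g(\lambda)+\Phi(g(\lambda))=\gamma.\tag{5.1}$$

Theorem 5.1 follows from two lemmas. The first finds the limit of $f_n$, and the second controls its Taylor remainder at zero.

**Lemma 5.2.** *For each $\lambda>0$, almost surely, $g_n(\lambda)\to g(\lambda)$ and $f_n(\lambda)\to f(\lambda):=\gamma/g(\lambda)-\lambda$.*

**Lemma 5.3.** *There is a constant $\tau>0$ such that, almost surely, $W^\top W\succeq\tau I_k$ for large $n$.*

## 6 Extensions

The proof never uses the operator norm of $Z$, so heavy tails cost little.

**Theorem 6.1.** *Suppose $Z$ is the upper left $n\times p$ corner of one infinite array of i.i.d. variables with mean zero and variance one. Then Theorems 3.2, 4.2 and 4.3 hold with no further moment condition on $Z$.*

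## 7 Conclusions and Discussions

The two regimes are one least squares problem, with the covariance and the sketch exchanging roles. Its solution needs an exact limit at positive ridge and only a crude invertibility bound at zero ridge, and both have short direct proofs.

We have not revisited the extensions in Chen et al. (2023) to deterministic coefficients and central limit theorems. These require, respectively, individual quadratic forms in $K$ and the fluctuations of its traces. It would be interesting to obtain them from (C.3) as well.

# Appendix

**Overview.** Appendices A and B derive the risk formulas from Section 5. Appendix C contains the main argument and uses nothing from A or B except Lemma 4.1. Appendix D proves the extension.

We use two classical inequalities.

- **Whittle (1960).** Let $s\ge2$, let $\xi$ have independent centered entries with $\mathbb E|\xi_i|^{2s}\le\nu$, and let $M$ be deterministic and symmetric. Then, with $C_s$ depending only on $s$,
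$$\mathbb E|\xi^\top M\xi-\mathbb E\,\xi^\top M\xi|^s\le C_s\,\nu\,\|M\|_F^s.$$
- **McDiarmid (1989).** Let $F$ be a function of $N$ independent arguments that changes by at most $\Delta$ when any one of them changes. Then
$$\mathbb P(|F-\mathbb EF|\ge t)\le2e^{-2t^2/(N\Delta^2)}.$$

## A Proofs for isotropic features

### A.1 Proof of Lemma 3.1

We have $\hat\beta^S-\beta=-\Pi\beta+(SX)^+S\varepsilon$. This gives the variance formula and $B_{(\beta,S,X)}=\beta^\top\Pi\Sigma\Pi\beta$, whose mean over $\beta$ is the stated $B_{(S,X)}$.

Apply Whittle's inequality conditionally on $(S,X)$, with $\xi=\sqrt p\,\beta$, $M=\Pi\Sigma\Pi/p$ and $s=2+\eta/2$. Since $\|M\|_F=O(p^{-1/2})$,

$$\mathbb E|B_{(\beta,S,X)}-B_{(S,X)}|^s=O(p^{-1-\eta/4}).$$

This is summable in $n$, so the difference tends to zero almost surely. ∎

### A.2 Proof of Theorem 3.2

We evaluate the constants in Theorems 4.2 and 4.3. For $H=\delta_1$ we get $c_0=\psi/\phi-1$ and $\kappa_0=\psi/\phi$. For $B=\delta_1$ we get $\tilde c_0=\phi-\psi$ and $\tilde\kappa_0=\phi/\psi$. This settles the first two cases.

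For an i.i.d. sketch, apply Lemma 5.2 with $A=I_n$, $\Xi=\sqrt n\,S^\top$ and $U=I_m$. It shows that $g(\lambda)=\psi\int(x+\lambda)^{-1}dB(x)$ satisfies $\lambda g+g/(1+g)=\psi$. Hence

$$u(\lambda):=\psi\int\frac{x\,dB(x)}{x+\lambda}=\psi-\lambda g=\frac g{1+g},\qquad\text{so}\qquad\lambda=\frac{(\psi-u)(1-u)}u.$$

At $\lambda=-\tilde c_0/\phi$, equations (4.1) and (4.2) read $u=\phi$ and $\tilde\kappa_0=1+\lambda u'/u$. Therefore

$$\frac{\tilde\kappa_0}{1-\tilde\kappa_0}=-\frac{d\log\lambda}{d\log u}\bigg|_{u=\phi}-1=\frac\phi{\psi-\phi}+\frac\phi{1-\phi}.\qquad∎$$

## B Proofs for correlated features

### B.1 Proof of Lemma 4.1

As $c$ runs from $-\infty$ to $0$, the integral in (4.1) increases continuously and strictly from $0$ to $\mu(\mathbb R)/\gamma>1$. ∎

### B.2 Proof of Theorem 4.2

Condition on the sketches and use the first row of the table. By Theorem 5.1, $U^\top X=\sqrt p\,W^\top$ eventually has full row rank. For every $y\in\mathbb R^n$, the systems $SXb=Sy$ and $U^\top Xb=U^\top y$ then have the same nonempty solution set. Their minimum-norm solutions agree, so

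$$(SX)^+S=p^{-1/2}(W^+)^\top U^\top,\qquad\Pi=I-WW^+.$$

Lemma 3.1 gives $B_{(S,X)}=\alpha^2b_n$ and $V_{(S,X)}=\sigma^2v_n$. Theorem 5.1 supplies their limits, and Lemma 3.1 transfers these to the first risk. ∎

### B.3 Proof of Theorem 4.3

Condition on the sketches and use the second row of the table. Now $SX=\sqrt n\,W\Sigma^{1/2}$ eventually has full column rank. Then $\Pi=0$, so both biases vanish. Also $\Sigma^{1/2}(SX)^+S=n^{-1/2}W^+A$, so both variances equal $\sigma^2v_n$. Apply Theorem 5.1. ∎

## C Proofs for the common reduction

### C.1 Proof of Theorem 5.1

Work on the almost sure event where Lemma 5.3 holds and Lemma 5.2 holds for every rational $\lambda>0$. For $x\ge\tau$ we have $|\lambda/(x+\lambda)-\lambda/x|\le\lambda^2/\tau^2$. Diagonalizing $WW^\top$ therefore gives, for large $n$,

$$\big\|K-(I-WW^+)-\lambda(WW^\top)^+\big\|\le\lambda^2/\tau^2.$$

Taking the trace against $T/N$ yields $|f_n(\lambda)-b_n-\lambda v_n|\le C\lambda^2$, with $C$ independent of $n$ and $\lambda$.

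The sequence $(b_n,v_n)$ is bounded by Lemma 5.3. Each of its limit points $(b,v)$ satisfies $|f(\lambda)-b-\lambda v|\le C\lambda^2$ for all rational $\lambda>0$. Since $\Phi'>0$, the implicit function theorem shows that $g$ and $f$ are differentiable at zero. Hence $b=f(0)$ and $v=f'(0)$.

It remains to compute these numbers. Comparing (5.1) with (4.1) gives $g_0:=g(0)=-\gamma/c$, so $f(0)=-c$. Differentiating (5.1) gives $g'(0)=-g_0/\Phi'(g_0)$. Moreover,

$$0<g_0\Phi'(g_0)=\Phi(g_0)-\int\Big(\frac{g_0x}{1+g_0x}\Big)^2d\mu(x)=\gamma(1-\kappa).$$

Thus $\kappa<1$ and

$$f'(0)=\frac\gamma{g_0\Phi'(g_0)}-1=\frac\kappa{1-\kappa}.\qquad∎$$

### C.2 Proof of Lemma 5.2

Fix $\lambda>0$, on which the implied constants may depend. Let $a_j$ be the $j$th column of $A$ and $\xi_j^\top$ the $j$th row of $\Xi$. Then

$$W=\sum_{j=1}^Na_jw_j^\top,\qquad w_j=N^{-1/2}U^\top\xi_j.$$

The $w_j$ are independent, with $\mathbb Ew_jw_j^\top=I_k/N$. Put $L=GW^\top=W^\top K/\lambda$. For any matrix $W$,

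$$\|G\|\le\lambda^{-1},\quad\|K\|\le1,\quad\|L\|\le\lambda^{-1/2},\quad WL=I-K,\quad LW=I-\lambda G.\tag{C.1}$$

Define $G_j,K_j,L_j$ in the same way from $W_j=W-a_jw_j^\top$. They are independent of $w_j$.

**Step 1: Concentration.** Since $W-W_j$ has rank at most one, $G-G_j$ and $K-K_j$ have rank at most two. Their norms are bounded, so changing one row of $\Xi$ changes $g_n$ and $f_n$ by $O(1/N)$. McDiarmid's inequality and Borel–Cantelli show that $g_n-\mathbb Eg_n$ and $f_n-\mathbb Ef_n$ tend to zero almost surely and in mean. It therefore suffices to find the limits of $\bar g:=\mathbb Eg_n$ and $\mathbb Ef_n$.

Whittle's inequality, applied conditionally with $s=2$ and $M=UG_jU^\top/N$, gives $\mathbb E|w_j^\top G_jw_j-N^{-1}\operatorname{tr}G_j|^2=O(1/N)$. As $N^{-1}\operatorname{tr}G_j=g_n+O(1/N)$, we obtain

$$\max_j\mathbb E|w_j^\top G_jw_j-\bar g|\to0.\tag{C.2}$$

**Step 2: A rank-one identity.** The two expressions for $L$ give

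$$\begin{aligned}L-L_j&=\lambda^{-1}G_j\big[(W_j^\top W_j+\lambda I)W^\top-W_j^\top(WW^\top+\lambda I)\big]K\\&=G_jw_ja_j^\top K-L_ja_jw_j^\top L.\end{aligned}\tag{C.3}$$

Let $D$ be a deterministic $r\times r$ matrix with $\|D\|\le1$. Multiplying (C.3) by $w_j^\top$ on the left and $Da_j$ on the right gives

$$\begin{aligned}w_j^\top LDa_j-\bar g\,a_j^\top KDa_j={}&w_j^\top L_jDa_j-(w_j^\top L_ja_j)(w_j^\top LDa_j)\\&+(w_j^\top G_jw_j-\bar g)\,a_j^\top KDa_j.\end{aligned}$$

Each term on the right has expected absolute value $o(1)$, uniformly in $j$ and $D$. To see this, recall (C.1) and $\|a_j\|^2\le\|T\|$.

- For the first term, independence gives $\mathbb E(w_j^\top L_jDa_j)^2=\mathbb E\|L_jDa_j\|^2/N=O(1/N)$.
- For the second, likewise $\mathbb E(w_j^\top L_ja_j)^2=O(1/N)$. Also $\mathbb E(w_j^\top LDa_j)^2=O(\mathbb E\|w_j\|^2)=O(1)$, so Cauchy–Schwarz applies.
- For the third, use (C.2).

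Now average over $j$. Since $\sum_ja_jw_j^\top=W$, $\sum_ja_ja_j^\top=T$ and $WL=I-K$,

$$\frac1N\,\mathbb E\operatorname{tr}\big[(I-K-\bar g\,TK)D\big]\to0.\tag{C.4}$$

**Step 3: Two choices of $D$.** By (C.1), $N^{-1}\mathbb E\operatorname{tr}(I-K)=k/N-\lambda\bar g$.

First take $D=(I+\bar gT)^{-1}$. The trace in (C.4) equals $\operatorname{tr}(I-K)-\operatorname{tr}(I-D)$, so

$$\gamma-\lambda\bar g=\int\frac{\bar gx}{1+\bar gx}\,d\mu_n(x)+o(1).$$

The sequence $\bar g$ is nonnegative and bounded, and each of its limit points solves (5.1). Hence $\bar g\to g(\lambda)$.

Next take $D=I$. This gives $\gamma-\lambda\bar g=\bar g\,\mathbb Ef_n+o(1)$, so $\mathbb Ef_n\to\gamma/g(\lambda)-\lambda$. ∎

### C.3 Proof of Lemma 5.3

Let $P$ be the orthogonal projection onto the row space of $A$, which has dimension $r$. Let $\mathcal E$ be the range of $U$, which has dimension $k$. Since $A^\top A\succeq\lambda_{\min}(T)P$, it suffices to bound $\|P\Xi x\|^2$ below by a fixed positive multiple of $N\|x\|^2$ for all $x\in\mathcal E$. Fix $\epsilon>0$ such that $r-k\ge\epsilon N$ for large $n$.

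**Step 1: One vector.** We claim that there is $\theta>0$ such that

$$\mathbb P\big(\|Q\Xi h\|^2<\theta N\|h\|^2\big)\le e^{-\theta N/2}\tag{C.5}$$

for every fixed $h\in\mathbb R^q$ and every fixed orthogonal projection $Q$ of rank $d\ge\epsilon N$.

We may assume $\|h\|=1$. Put $\zeta=\Xi h$. By Taylor's theorem and the moment bound, there is a fixed $t_0\in(0,1]$ such that the characteristic function of each entry of $\Xi$ satisfies

$$|\chi(t)|\le e^{-t^2/4}\qquad\text{for }|t|\le t_0.\tag{C.6}$$

The coordinates $\zeta_i$ are independent. Taking products shows that their characteristic functions $\chi_i$ also satisfy (C.6), so $|\chi_i(t)|\le1-t^2/8$ for $|t|\le t_0$.

Let $\omega$ be an independent standard normal variable, and set $\delta=\mathbb E[\omega^2\mathbf 1_{|\omega|\le t_0}]/16$. For $0\le\rho\le1$ and $y\in\mathbb R$,

$$\mathbb Ee^{-(\rho\zeta_i+y)^2/2}=\mathbb Ee^{\mathrm i\omega(\rho\zeta_i+y)}\le\mathbb E|\chi_i(\rho\omega)|\le1-2\delta\rho^2.\tag{C.7}$$

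Since $\operatorname{tr}Q=d$, some index $i$ has $\rho^2:=Q_{ii}\ge d/N$. The unit vector $u=Qe_i/\rho$ has $u_i=\rho$, and $Q'=Q-uu^\top$ is an orthogonal projection of rank $d-1$ with $Q'e_i=0$. Thus, in

$$\|Q\zeta\|^2=(u^\top\zeta)^2+\|Q'\zeta\|^2,$$

only the first term involves $\zeta_i$. Integrate over $\zeta_i$ using (C.7), and repeat with $Q'$ until the rank is zero:

$$\mathbb Ee^{-\|Q\zeta\|^2/2}\le e^{-2\delta d/N}\,\mathbb Ee^{-\|Q'\zeta\|^2/2}\le\dots\le e^{-\delta d^2/N}.$$

Markov's inequality gives (C.5) with $\theta=\delta\epsilon^2$.

**Step 2: Integer vectors on short blocks.** Since $q\asymp N$, we can fix an integer $\ell$ such that, for large $n$,

$$q\sqrt{2/(\ell\theta)}+2q/\ell\le\theta N/8.\tag{C.8}$$

Partition $\{1,\dots,q\}$ into $\ell$ blocks $J$ of size at most $2q/\ell$. Write $x_J$ for $x$ with its coordinates outside $J$ set to zero. Let $Q_J$ be the orthogonal projection onto

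$$\operatorname{range}(P)\cap\{\Xi x_{J^c}:x\in\mathcal E\}^\perp.$$

It has rank at least $r-k$ and depends only on the columns of $\Xi$ outside $J$. By construction,

$$\|Q_J\Xi x_J\|=\|Q_J\Xi x\|\le\|P\Xi x\|\qquad\text{for all }x\in\mathcal E.\tag{C.9}$$

Let $\mathcal N_J$ be the set of integer vectors $h$ supported on $J$ with $\|h\|_1\le\theta N/8$. Since $\sum_{l\in\mathbb Z}e^{-|l|}<e$,

$$|\mathcal N_J|\le\sum_{h\in\mathbb Z^J}e^{\theta N/8-\|h\|_1}\le e^{\theta N/8+|J|}\le e^{\theta N/4}.$$

Apply (C.5) conditionally on the columns outside $J$, and take a union bound. With probability at least $1-\ell e^{-\theta N/4}$,

$$\|Q_J\Xi h\|^2\ge\theta N\|h\|^2\qquad\text{for all }J\text{ and all }h\in\mathcal N_J.\tag{C.10}$$

By Chebyshev's inequality, with probability $1-O(1/(Nq))$,

$$\|\Xi\|_F^2\le2Nq.\tag{C.11}$$

Both failure probabilities are summable. Almost surely, (C.10) and (C.11) therefore hold for large $n$.

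**Step 3: Rounding.** Fix such a $\Xi$ and any $x\in\mathcal E$ with $\|x\|^2=q/\theta$. Round the coordinates of $x$ independently up or down to obtain $h\in\mathbb Z^q$ with $\mathbb E_hh=x$. Each coordinate of $h$ has variance at most $1/4$.

We always have $\|h_J\|_1\le\sqrt{|J|}\,\|x\|+|J|$, so $h_J\in\mathcal N_J$ by (C.8). Using Jensen's inequality, then (C.10), and finally (C.9) and (C.11),

$$\begin{aligned}Nq=\theta N\|x\|^2&\le\theta N\sum_J\mathbb E_h\|h_J\|^2\le\sum_J\mathbb E_h\|Q_J\Xi h_J\|^2\\&\le\sum_J\|Q_J\Xi x_J\|^2+\tfrac14\|\Xi\|_F^2\le\ell\,\|P\Xi x\|^2+\tfrac12Nq.\end{aligned}$$

Hence $\|P\Xi x\|^2\ge\theta N\|x\|^2/(2\ell)$. By homogeneity, this holds on all of $\mathcal E$. ∎

## D Proof of Theorem 6.1

Here $\Xi$ is $Z$ or $Z^\top$. Its fourth moments were used only for (C.6), (C.11) and (C.2), so we verify these three statements.

Bound (C.6) follows from $\chi(t)=1-t^2/2+o(t^2)$, since all entries have the same law.

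For (C.11), note that $Z$ is eventually contained in the $n\times\lceil3\phi n/2\rceil$ corner of the array. These corners are nested, so the strong law of large numbers gives $\|Z\|_F^2\le(3/2+o(1))np$ almost surely.

For (C.2), it suffices to show that a row $\xi$ of $\Xi$ satisfies $\mathbb E|\xi^\top M\xi-\operatorname{tr}M|=o(q)$, uniformly over symmetric $M$ with $\|M\|\le1$. Let $\xi_i'$ be the centered version of $\xi_i\mathbf 1_{|\xi_i|\le t}$. Then $\epsilon_t^2:=\mathbb E(\xi_i-\xi_i')^2$ tends to zero as $t\to\infty$. By Cauchy–Schwarz,

$$\mathbb E|\xi^\top M\xi-\xi'^\top M\xi'|=\mathbb E|(\xi-\xi')^\top M(\xi+\xi')|\le2\epsilon_tq.$$

Whittle's inequality for $\xi'$, whose entries are bounded, now gives

$$\mathbb E|\xi^\top M\xi-\operatorname{tr}M|\le4\epsilon_tq+O_t(\sqrt q).$$

Divide by $q$, let $n\to\infty$, and then let $t\to\infty$. ∎
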